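# A sharp forcing threshold for inexact Levenberg-Marquardt methods at regular solutions of nonsmooth nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** At a semismooth solution with nonsingular limiting Jacobians, inexact Levenberg-Marquardt methods are known to converge linearly when the forcing terms are small enough. Under these assumptions we define a number $a^*$, a minimum cycle mean, and prove that forcing terms bounded by $a<a^*$ give local linear convergence with factor $a/a^*$. If the data are also definable, for instance semialgebraic, the result is exact: the factor is attained, linear convergence can fail at $a=a^*$, and for $a>a^*$ the method can cycle arbitrarily near the solution. A second method reaches any prescribed linear rate without knowledge of $a^*$. We evaluate $a^*$ for continuously differentiable data under a linear independence condition. For the inexact Newton test at a Clarke regular solution in dimension at least two, we show that $a^*=1$ forces differentiability.

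**KEYWORDS:** convergence, forcing term, semismoothness, minimum cycle mean

## INTRODUCTION

Complementarity conditions describe optimality in constrained optimization, equilibria in economics, and contact in mechanics [1]. In a large model the linear system of a Newton-type step is solved only approximately, and one must decide how large a residual to accept. We study this question for the problem

$$F(x)\geqslant0,\quad Z(x)\geqslant0,\quad Z(x)^{\mathrm T}F(x)=0, \tag{1}$$

with $F:\mathbb R^n\to\mathbb R^n$ locally Lipschitz and $Z:\mathbb R^n\to\mathbb R^n$ continuously differentiable. Its solutions are the zeros of the componentwise minimum $G=\min\{Z,F\}$.

Chen and Gao [2] solve (1) by a Levenberg-Marquardt method with diagonal damping. The relative residual of each linear system is bounded by a forcing term $\alpha_k\leqslant a$. Their main theorem gives local Q-linear convergence when $G$ is semismooth and certain generalized Jacobians are nonsingular. Its proof needs $a$ to be small compared with the inverse square of a condition number.

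For smooth equations, Dembo, Eisenstat and Steihaug [3] showed that every $a<1$ is admissible for the inexact Newton method. For semismooth equations, the closest earlier results are those of Martínez and Qi [4] for Newton's method and of Facchinei and Kanzow [5] for the Levenberg-Marquardt method. They require $a$ to be sufficiently small, as do the extensions in Refs. 6, 7. Other work [8–10] replaces nonsingularity by error bounds and aims at superlinear convergence, without treating constant forcing terms. To our knowledge, the largest admissible $a$ has not been determined in the nonsmooth case.

We determine it here, keeping semismoothness and nonsingularity of the limiting Jacobians. Two constants $a_E\leqslant a^*$ appear. No theorem giving Q-linear convergence in the Euclidean norm, for all residuals that pass the test, can go beyond $a_E$. We prove linear convergence for all $a<a^*$, and the ratio $a^*/a_E$ can be arbitrarily large. Under a further condition, which holds for definable data, neither this range nor the factor $a/a^*$ can be improved. The same proof covers both residual tests of Ref. 2 and the inexact Newton test.

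The constant $a^*$ is a multiplicative form of the minimum cycle mean [11]. Our Lyapunov function adapts Rockafellar's construction of a potential from a cyclic inequality [12]. Its role is that of the weighted norm in Ref. 3 and of the norms associated with the joint spectral radius [13].

The next section introduces the limiting Jacobians and the assumptions. Two methods and their convergence theorems follow. We then evaluate the threshold and close with an example.

## PRELIMINARIES

We use the Euclidean norm and the induced matrix norm, and put $\operatorname{cond}Y=\|Y\|\|Y^{-1}\|$. The components of $F,Z,G$ are $f_i,z_i,g_i$. The symbols $\partial_{\mathrm B}$ and $\partial$ denote the B-subdifferential and Clarke's generalized Jacobian [14]. Throughout, $x^\star$ solves (1), $e=x-x^\star$ and $e_k=x_k-x^\star$.

**Proposition 1 (Ref. 15)** *If $G$ is semismooth at $x^\star$, then the directional derivative $H=G'(x^\star;\cdot)$ exists, and as $x\to x^\star$,*

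$$G(x)=H(e)+o(\|e\|),\qquad \sup_{V\in\partial G(x)}\|G(x)-Ve\|=o(\|e\|).$$

As in Refs. 2, 16, let $\mathcal V(x)$ be the set of matrices whose $i$th row is $\nabla z_i(x)$ if $z_i(x)\leqslant f_i(x)$, and is an element of $\partial_{\mathrm B}f_i(x)$ otherwise. The larger set $\bar{\mathcal V}(x)$ allows both choices when $z_i(x)=f_i(x)$. The map $\bar{\mathcal V}$ is upper semicontinuous with compact values [16].

**Proposition 2** *For almost every $x$ we have $G'(x)\in\mathcal V(x)$. If $G$ is semismooth at $x^\star$, then*

$$\sup_{V\in\mathcal V(x)}\|G(x)-Ve\|=o(\|e\|). \tag{2}$$

*Proof:* If $z_i(x)>f_i(x)$, then $g_i=f_i$ near $x$. Otherwise $z_i-g_i$ has a minimum at $x$. In that case $\nabla z_i(x)\in\partial g_i(x)$, and $\nabla z_i(x)=\nabla g_i(x)$ if the latter exists. Thus $G'(x)\in\mathcal V(x)$ wherever $G$ is differentiable.

Moreover, the $i$th row of each $V\in\mathcal V(x)$ lies in $\partial g_i(x)$. By the chain rule [14], this is the set of $i$th rows of matrices in $\partial G(x)$. Apply Proposition 1 row by row. □

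**Definition 1** For $t>0$ let

$$\Gamma_t=\{(u,V):\ \|u\|=1,\ V\in\mathcal V(x^\star+tu)\}.$$

Let $\Gamma$ consist of all limits of sequences $p_j\in\Gamma_{t_j}$ with $t_j\downarrow0$. If $(u,V)\in\Gamma$, we call $V$ a *limiting Jacobian*.

The distance between two pairs is $\|u-u'\|+\|V-V'\|$. The set $\Gamma$ is compact, every unit vector occurs in it, and all limiting Jacobians lie in $\bar{\mathcal V}(x^\star)$. By local boundedness of $\mathcal V$,

$$\sup_{p\in\Gamma_t}\operatorname{dist}(p,\Gamma)\to0\quad(t\downarrow0). \tag{3}$$

We use two assumptions.

**(A1)** $G$ is semismooth at $x^\star$ and every limiting Jacobian is nonsingular.

**(A2)** For each $p\in\Gamma$, $\operatorname{dist}(p,\Gamma_t)\to0$ as $t\downarrow0$.

The hypotheses of Ref. 2 imply (A1). Assumption (A2) says that each pair in $\Gamma$ is seen at every small scale. It is needed only for sharpness.

**Proposition 3** *Suppose that, on a ball about $x^\star$, $F$ and $Z$ are definable in an o-minimal structure. Then $G$ is semismooth at $x^\star$ and (A2) holds.*

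This covers semialgebraic data, and finite maxima and minima of real analytic functions.

*Proof:* Locally Lipschitz definable maps are semismooth [17]. For small $t_0$, the set $\{(t,q):0<t<t_0,\ q\in\Gamma_t\}$ is definable, and its closure contains $(0,p)$ for each $p\in\Gamma$. The curve selection lemma [18] gives a continuous curve $(t(s),q(s))$ in this set that tends to $(0,p)$ as $s\downarrow0$. On each interval $(0,s_0)$, the function $t(s)$ takes every value in $(0,t(s_0))$. This proves (A2). □

## INEXACT LEVENBERG-MARQUARDT METHODS AND THEIR CONVERGENCE

Given $x$, $V\in\mathcal V(x)$ and a damping matrix $D$, a step $d$ has the residual

$$r=(V^{\mathrm T}V+D)d+V^{\mathrm T}G(x).$$

Its *relative residual* is $R=\|Pr\|/\|QG(x)\|$, where $P$ and $Q$ are given by one of the following tests. The table also lists $B(V)=PV^{\mathrm T}V$ and $C(V)=QV$.

| test | $P$ | $Q$ | $B(V)$ | $C(V)$ |
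|---|---|---|---|---|
| T1 | $I$ | $V^{\mathrm T}$ | $V^{\mathrm T}V$ | $V^{\mathrm T}V$ |
| T2 | $I$ | $I$ | $V^{\mathrm T}V$ | $V$ |
| T3 | $V^{-\mathrm T}$ | $I$ | $V$ | $V$ |

T1 and T2 are the tests in Theorems 1 and 2 of Ref. 2. For $D=0$, T3 is the inexact Newton test, with $R=\|G(x)+Vd\|/\|G(x)\|$.

**Algorithm 1** Inexact Levenberg-Marquardt Method I

Step 1: Fix a test, a point $x_0$, and numbers $a\geqslant0$ and $\Lambda\geqslant0$. Put $k=0$.

Step 2: Stop if $G(x_k)=0$. Otherwise choose $V_k\in\mathcal V(x_k)$, a matrix $D_k$ with $\|D_k\|\leqslant\Lambda\|G(x_k)\|$, and $\alpha_k\in[0,a]$. Find any $d_k$ whose relative residual is at most $\alpha_k$.

Step 3: Put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

The choice $D_k=\operatorname{diag}(\lambda_i^{(k)}g_i(x_k))$ with $|\lambda_i^{(k)}|\leqslant\Lambda$ gives the method of Ref. 2. We call any sequence that the algorithm can produce a *run*.

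Assume (A1). Each $p=(u,V)\in\Gamma$ defines a norm

$$|h|_p=\frac{\|B(V)h\|}{\|C(V)u\|}.$$

Let $a_E>0$ and $M<\infty$ be the minimum and maximum of $|h|_p$ over $p\in\Gamma$ and $\|h\|=1$. A *cycle* is a finite list of pairs $p_i=(u_i,V_i)\in\Gamma$, $0\leqslant i<m$, with $p_m=p_0$. The *forcing threshold* is

$$a^*=\inf_{\text{cycles}}\Big(\prod_{i=0}^{m-1}|u_{i+1}|_{p_i}\Big)^{1/m}. \tag{4}$$

Clearly $a_E\leqslant a^*\leqslant M$. The first lemma shows that the norms $|\cdot|_p$ describe the residual test near $x^\star$.

**Lemma 1** *Let (A1) hold. For each $\varepsilon>0$ there is $\delta\in(0,\varepsilon]$ with the following property. Let $0<t\leqslant\delta$, let $(\hat u,\hat V)\in\Gamma_t$ lie within $\delta$ of $p\in\Gamma$, and put $x=x^\star+t\hat u$. If $\|D\|\leqslant\Lambda\|G(x)\|$, then for every $h\in\mathbb R^n$ the step from $x$ to $x^\star+h$, taken with $\hat V$ and $D$, satisfies*

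$$\Big|R-\frac{|h|_p}{t}\Big|\leqslant\varepsilon\Big(1+\frac{\|h\|}{t}\Big). \tag{5}$$

*Proof:* Write $p=(u,V)$. The step is $d=h-e$, so

$$r=\hat V^{\mathrm T}\hat Vh+D(h-e)+\hat V^{\mathrm T}(G(x)-\hat Ve).$$

We have $\|D\|=O(t)$. By (2) and the continuity of $P,Q,B,C$ near the compact set of limiting Jacobians,

$$\|Pr\|=\|B(V)h\|+o(1)(t+\|h\|),\qquad \|QG(x)\|=t\big(\|C(V)u\|+o(1)\big).$$

Here $o(1)\to0$ as $\delta\to0$, uniformly in all the other quantities. Since $\|C(V)u\|$ is bounded away from zero on $\Gamma$, division gives (5). □

This proof and (3) also give constants $c_1,c_2>0$ such that, near $x^\star$,

$$c_1\|e\|\leqslant\|QG(x)\|\leqslant c_2\|e\|. \tag{6}$$

**Lemma 2** *Let (A1) hold. There is a positively homogeneous Lipschitz function $N:\mathbb R^n\to\mathbb R$ such that*

$$\frac{a_E}{M}\|h\|\leqslant N(h)\leqslant\frac{M}{a^*}\|h\|$$

*and*

$$a^*N(h)\leqslant N(u)\,|h|_p\qquad\text{for all }p=(u,V)\in\Gamma,\ h\in\mathbb R^n. \tag{7}$$

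*Proof:* Fix $p_0\in\Gamma$ and put

$$N(h)=\inf\ (a^*)^{-(m+1)}\,|u_1|_{p_0}|u_2|_{p_1}\cdots|u_m|_{p_{m-1}}\,|h|_{p_m},$$

where the infimum is over $m\geqslant0$ and $p_1,\dots,p_m\in\Gamma$. Homogeneity is clear, and $m=0$ gives the upper bound.

For the lower bound, note that $|h|_{p_m}\geqslant(a_E/M)\|h\|\,|u_0|_{p_m}$. After this substitution the product runs over the cycle $p_0,\dots,p_m$, so it is at least $(a^*)^{m+1}$ by (4).

Separating the last factor in the definition gives

$$a^*N(h)=\min\Big\{|h|_{p_0},\ \inf_{p=(u,V)\in\Gamma}N(u)|h|_p\Big\}.$$

This proves (7). It also shows that $N$ is an infimum of uniformly Lipschitz functions. □

We now state the convergence theorem.

**Theorem 1** *Let (A1) hold, and fix the test, $a$ and $\Lambda$. For $x_k\neq x^\star$ near $x^\star$, Step 2 can be carried out, and every permitted step satisfies*

$$N(e_{k+1})\leqslant\Big(\frac{\alpha_k}{a^*}+\omega(\|e_k\|)\Big)N(e_k), \tag{8}$$

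$$\|e_{k+1}\|\leqslant\Big(\frac{\alpha_k}{a_E}+\omega(\|e_k\|)\Big)\|e_k\|, \tag{9}$$

*where $\omega(t)\to0$ as $t\downarrow0$.*

*If $a<a^*$, then every run that starts close enough to $x^\star$ either stops at $x^\star$ or converges to it Q-linearly with respect to $N$, with*

$$\limsup_{k\to\infty}\|x_k-x^\star\|^{1/k}\leqslant a/a^*.$$

*If $a<a_E$, the convergence is also Q-linear in the Euclidean norm.*

*Proof:* Near $x^\star$ the matrix $V_k^{\mathrm T}V_k+D_k$ is nonsingular, so a step with zero residual exists.

Put $t=\|e_k\|$ and $h=e_{k+1}$. Let $p=(u,V)\in\Gamma$ be nearest to $(e_k/t,V_k)$. By (3), Lemma 1 applies with an $\varepsilon$ that tends to zero with $t$. Hence

$$|h|_p\leqslant\alpha_kt+\varepsilon(t+\|h\|)\leqslant(\alpha_k+\varepsilon)t+\frac{\varepsilon}{a_E}|h|_p.$$

Since $\alpha_k\leqslant a$, we obtain $|h|_p\leqslant(\alpha_k+o(1))t$. Now (9) follows from $a_E\|h\|\leqslant|h|_p$.

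By Lemma 2 and $\|u-e_k/t\|=o(1)$, we have $tN(u)=(1+o(1))N(e_k)$. Thus (7) gives (8).

Suppose that $a<a^*$, and take $\theta\in(a/a^*,1)$. On a small sublevel set of $N$, (8) gives $N(e_{k+1})\leqslant\theta N(e_k)$. A run that starts in this set stays there. By (6) it can stop only at $x^\star$, and otherwise it converges to $x^\star$. Then $\omega(\|e_k\|)\to0$, and the remaining claims follow from (8) and (9). □

Under (A2), both the range and the rate in Theorem 1 are exact.

**Theorem 2** *Let (A1) and (A2) hold, and let $\alpha_k\equiv a>0$. Whatever permitted damping matrices are used, every neighbourhood of $x^\star$ contains*

*(i) a periodic run that avoids $x^\star$, if $a>a^*$;*

*(ii) a run that converges to $x^\star$ with $\limsup_k\|x_k-x^\star\|^{1/k}=a/a^*$, if $a\leqslant a^*$.*

*Consequently, all runs from all sufficiently close starting points reach $x^\star$ or converge to it R-linearly if and only if $a<a^*$.*

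*Proof:* Let $\theta\in(0,1]$ satisfy $\theta<a/a^*$. We first construct runs whose errors are comparable to $\theta^k$.

By (4) there is a cycle whose geometric mean $b$ satisfies $\theta b<a$. Extend it periodically, and define

$$s_0=1,\qquad s_{k+1}=\frac{b\,s_k}{|u_{k+1}|_{p_k}},\qquad t_k=\tau\theta^ks_k,$$

where $\tau>0$. The sequence $s_k$ is periodic. The ratios $t_{k+1}/t_k$ are bounded by a constant $K$ independent of $\tau$, and

$$\frac{t_{k+1}}{t_k}\,|u_{k+1}|_{p_k}=\theta b.$$

Choose $\varepsilon>0$ with $\theta b+\varepsilon(1+K+KM)<a$, and take $\delta$ from Lemma 1. By (A2), for every small $\tau$ we have $t_k\leqslant\delta$ for all $k$, and we can choose $(\hat u_k,\hat V_k)\in\Gamma_{t_k}$ within $\delta$ of $p_k$. Put $x_k=x^\star+t_k\hat u_k$. By (5), the step from $x_k$ to $x_{k+1}$, taken with $\hat V_k$, has relative residual

$$R\leqslant\theta b+KM\delta+\varepsilon(1+K)<a.$$

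So $\{x_k\}$ is a run, and $\|e_k\|=\tau\theta^ks_k$.

If $a>a^*$, take $\theta=1$ and make the choices periodic. This proves (i).

For (ii), observe that (5) permits a step from any $x\neq x^\star$ near $x^\star$ to every point sufficiently close to $x^\star$. We may therefore leave a run at any time and join another run with sufficiently small $\tau$.

Take $\theta_j\uparrow a/a^*$ with $0<\theta_j<a/a^*$. In phase $j$, follow a run constructed for $\theta_j$ that lies in the given neighbourhood and within distance $1/j$ of $x^\star$. Continue until the overall index $k$ satisfies $\|e_k\|^{1/k}\geqslant\theta_j-1/j$, and then pass to phase $j+1$. The resulting run converges to $x^\star$, and its upper limit is at least $a/a^*$. The reverse inequality follows from (8).

The last assertion follows from (i), (ii) and Theorem 1. □

**Remark 1** Under (A1) alone, $a_E$ is the limit for Euclidean Q-linear convergence. Let $1<\theta<a/a_E$, and choose $p$ and a unit vector $h$ with $|h|_p=a_E$. Take pairs $(\hat u,\hat V)\in\Gamma_t$ tending to $p$ along a sequence $t\downarrow0$. By (5), the step from $x^\star+t\hat u$ to $x^\star+\theta th$ is eventually permitted, and it increases the error. Alternating such steps with steps that land much closer to $x^\star$ gives a run that is not Q-linear in the Euclidean norm.

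**Remark 2** For T1, nonsingularity cannot be replaced by the error bound $\|G(x)\|\geqslant c\|e\|$, $c>0$. Suppose that this bound holds near $x^\star$, that $G$ is semismooth at $x^\star$, and that $V$ is singular for some $p=(u,V)\in\Gamma$. By (2), $\|C(V')u'\|\geqslant c^2$ for all $(u',V')\in\Gamma$. Hence Lemma 1 remains valid, with seminorms in place of norms.

Take a unit vector $v\in\ker V$, a number $L>2M/a$, and $x=x^\star+t\hat u$ as in Remark 1. Put $y=x^\star+Ltv$. The steps from $x$ to $y$ and back have relative residuals at most $\varepsilon(1+L)$ and $M/L+\varepsilon(1+1/L)$. Thus every $a>0$ allows periodic runs arbitrarily near $x^\star$.

**Remark 3** As in Refs. 2–5, the statements concern all residuals that pass the test. A particular solver may avoid the worst ones. For example, unpreconditioned conjugate gradients reduce the Euclidean error monotonically [19]; see also Ref. 20. For T3 with $D_k=0$, however, the permitted residuals are exactly the relative errors of size at most $a$ in the value $G(x_k)$. Under (A1) and (A2), $a^*$ is therefore the exact tolerance of the nonsmooth Newton method to such errors.

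The value of $a^*$ is usually unknown in advance. The second method uses prescribed absolute tolerances, a classical device [21]. The new point is that the resulting forcing terms match the threshold on average.

**Algorithm 2** Inexact Levenberg-Marquardt Method II

Step 1: Fix test T1 or T3, a point $x_0$, and numbers $\theta\in(0,1)$ and $\Lambda\geqslant0$. Put $k=0$.

Step 2: Stop if $G(x_k)=0$. Otherwise choose $V_k$ and $D_k$ as in Algorithm 1, and put

$$\gamma_k=\|Q_kG(x_k)\|,\qquad\tau_k=\theta^{k+1}\gamma_0,\qquad\alpha_k=\min\{1,\tau_k/\gamma_k\}.$$

If $\alpha_k=1$, take $d_k=0$. Otherwise find any $d_k$ whose relative residual is at most $\alpha_k$.

Step 3: Put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 2.

**Theorem 3** *Let (A1) hold. There is a constant $c$ such that every run of Algorithm 2 that starts close enough to $x^\star$ satisfies $\|e_k\|\leqslant c\,\theta^k\|e_0\|$. If the run is infinite, then*

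$$\liminf_{k\to\infty}(\alpha_0\alpha_1\cdots\alpha_{k-1})^{1/k}\geqslant\theta a^*.$$

Under (A2), Theorems 1 and 2 show that $\theta a^*$ is the largest constant forcing term that guarantees the factor $\theta$.

*Proof:* For T1 and T3 the zero step has relative residual 1, so we have a run of Algorithm 1 with $a=1$. Work in a ball on which (6) holds and $\omega\leqslant\theta/2$. Since $\alpha_k\leqslant\tau_k/\gamma_k$, (6) and (9) give

$$\|e_{k+1}\|\leqslant\frac{c_2}{a_Ec_1}\theta^{k+1}\|e_0\|+\frac\theta2\|e_k\|.$$

Induction proves the first claim with $c=\max\{1,2c_2/(a_Ec_1)\}$, and keeps the run in the ball when $e_0$ is small.

It follows that $\gamma_k/\tau_k$ is bounded, so $\alpha_k$ is bounded away from zero. Hence (8) becomes

$$N(e_{k+1})\leqslant(1+o(1))\,\alpha_kN(e_k)/a^*.$$

Put $\phi_k=\gamma_k/N(e_k)$. By (6) and Lemma 2, these numbers lie between two positive constants. Call $k$ active if $\alpha_k<1$. The index 0 is active, and $\alpha_kN(e_k)=\tau_k/\phi_k$ for every active $k$. If $k<l$ are consecutive active indices, then $x_l=x_{k+1}$, and so

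$$\alpha_l=\frac{\tau_l}{\phi_lN(e_{k+1})}\geqslant(1-o(1))\,\theta^{\,l-k}a^*\,\frac{\phi_k}{\phi_l}.$$

Multiply these inequalities. The factors $\phi_k/\phi_l$ telescope, and inactive indices contribute 1. Finally, $a^*\leqslant1$, because $B=C$ and (4) includes cycles of length one. The second claim follows. □

## THE VALUE OF THE THRESHOLD

For T1 and T3, the threshold can be bounded in terms of how much the limiting Jacobians differ from one another, whatever their conditioning.

**Proposition 4** *Let (A1) hold and use T1 or T3. For every nonsingular matrix $Y$,*

$$\min_{(u,V)\in\Gamma}\frac1{\operatorname{cond}(B(V)Y)}\leqslant a^*\leqslant1.$$

*If there is only one limiting Jacobian $V$, then $a^*=1$ and $a_E=1/\operatorname{cond}B(V)$.*

*Proof:* We have

$$|h|_p\geqslant\frac{1}{\operatorname{cond}(B(V)Y)}\,\frac{\|Y^{-1}h\|}{\|Y^{-1}u\|},$$

and the last quotient telescopes along a cycle. The upper bound was noted above. For a single limiting Jacobian take $Y=B(V)^{-1}$. The value of $a_E$ follows because every unit vector occurs in $\Gamma$. □

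The choice $Y=I$ gives the usual condition number bound. The last case recovers the range $a<1$ of Ref. 3.

Now let $F$ be continuously differentiable. Put

$$I_0=\{i:z_i(x^\star)=f_i(x^\star)=0\},\qquad w_i=\nabla z_i(x^\star)-\nabla f_i(x^\star).$$

For $S\subset I_0$, let $V_S$ have $i$th row $\nabla z_i(x^\star)$ if $i\in S$ or $z_i(x^\star)<f_i(x^\star)$, and $\nabla f_i(x^\star)$ otherwise. Define

$$K_S=\{h:\ w_i^{\mathrm T}h\leqslant0\ (i\in S),\ \ w_i^{\mathrm T}h\geqslant0\ (i\in I_0\setminus S)\},$$

$$\ell(S,S')=\min_{0\neq h\in K_{S'}}\frac{\|B(V_S)h\|}{\|C(V_{S'})h\|}.$$

**Theorem 4** *Suppose that $F$ is continuously differentiable, that the vectors $w_i$, $i\in I_0$, are linearly independent, and that every $V_S$ is nonsingular. Then (A1) and (A2) hold, and*

$$a^*=\min\Big(\prod_{j=0}^{m-1}\ell(S_j,S_{j+1})\Big)^{1/m}, \tag{10}$$

*where the minimum is over lists of distinct subsets $S_0,\dots,S_{m-1}$ of $I_0$, with $S_m=S_0$. For T1 and T3 the following also hold.*

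*(i) If $I_0=\{i\}$, then $a^*=\big[\operatorname{cond}\big(B(V_{\{i\}})B(V_\emptyset)^{-1}\big)\big]^{-1/2}$.*

*(ii) If $n\geqslant2$, then $a^*=1$ if and only if $\nabla z_i(x^\star)=-\nabla f_i(x^\star)$ for all $i\in I_0$. In particular, if all $\det V_S$ have the same sign, then $a^*=1$ if and only if strict complementarity holds, that is, $I_0=\emptyset$.*

*Proof:* A minimum of continuously differentiable functions is semismooth. Along any sequence defining a pair in $\Gamma$, pass to a subsequence on which $S=\{i\in I_0:z_i\leqslant f_i\}$ is constant. The pair is then $(u,V_S)$ with $u\in K_S$.

Conversely, if $u$ satisfies the inequalities of $K_S$ strictly, the same set $S$ occurs at $x^\star+tu$ for all small $t>0$. By linear independence, such vectors are dense in $K_S$. Therefore

$$\Gamma=\{(u,V_S):S\subset I_0,\ u\in K_S,\ \|u\|=1\},$$

and (A1) and (A2) hold.

The product in (4) can be regrouped as

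$$\prod_j\frac{\|B(V_{S_j})u_{j+1}\|}{\|C(V_{S_{j+1}})u_{j+1}\|}.$$

Each $u_{j+1}$ now occurs in one factor only, and minimizing over it gives $\ell(S_j,S_{j+1})$. A closed walk splits into simple cycles, so (10) follows.

For the rest of the proof write $B_S=B(V_S)=C(V_S)$. In (i) the two cones are half-spaces and the quotient defining $\ell$ is even in $h$. Hence $\ell(S,S')=1/\|B_{S'}B_S^{-1}\|$. Loops have weight 1, so the cycle of length two gives the formula.

For (ii) put $A_S=V_S^{\mathrm T}V_S$. If $\nabla z_i(x^\star)=-\nabla f_i(x^\star)$ for all $i\in I_0$, then all $A_S$ coincide. So do the norms $\|B_Sh\|$, and $a^*=1$.

Conversely, let $a^*=1$. Fix $S$, and put $S'=I_0\setminus S$ and $q(h)=\|B_Sh\|/\|B_{S'}h\|$. Since $K_{S'}=-K_S$,

$$1\leqslant\ell(S,S')\,\ell(S',S)=\frac{\min_{K_S\setminus\{0\}}q}{\max_{K_S\setminus\{0\}}q}.$$

Thus $q$ is constant on a set with nonempty interior, and $B_S^{\mathrm T}B_S$ is a positive multiple of $B_{S'}^{\mathrm T}B_{S'}$. It follows that $A_S$ is a positive multiple of $A_{S'}$; for T1 we take positive definite square roots.

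The positive definite matrix $\Sigma=A_S+A_{S'}$ does not depend on $S$. Hence every $A_S$ is a multiple of $\Sigma$, and so is

$$A_{\{i\}}-A_\emptyset=\nabla z_i\nabla z_i^{\mathrm T}-\nabla f_i\nabla f_i^{\mathrm T},$$

with the gradients taken at $x^\star$. For $n\geqslant2$ a matrix of this form cannot be definite, so it vanishes. Therefore $\nabla z_i=\pm\nabla f_i$, and $w_i\neq0$ excludes the plus sign. In that case $\det V_{\{i\}}=-\det V_\emptyset$, which gives the last assertion. □

For the inexact Newton test, a similar rigidity holds with nonsmooth $F$.

**Theorem 5** *Let $n\geqslant2$, let (A1) hold, and suppose that every matrix in $\partial G(x^\star)$ is nonsingular. If $a^*=1$ for T3, then $G$ is Fréchet differentiable at $x^\star$.*

Together with Theorem 2, this gives a converse to the theorem of Ref. 3. Under these hypotheses and (A2), local convergence for every $a<1$ is possible only when $G$ is differentiable at the solution.

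*Proof:* By Clarke's inverse function theorem [14], $G$ is a bi-Lipschitz map from a neighbourhood of $x^\star$ onto a neighbourhood of 0. Put $G_t(h)=G(x^\star+th)/t$. By Propositions 1 and 2, $G_t\to H$ locally uniformly, and $Vu=H(u)$ for $(u,V)\in\Gamma$. In particular $H(h)\neq0$ for $h\neq0$.

We first show that $\|H\|$ is a multiple of $N$. Fix a sequence $t_j\downarrow0$. For almost every $h\neq0$, the function $N$ is differentiable at $h$, and $G_{t_j}'(h)\in\mathcal V(x^\star+t_jh)$ for all $j$. Every cluster point $V$ of these matrices satisfies $(h/\|h\|,V)\in\Gamma$.

By (7) with $a^*=1$, the function $h'\mapsto N(h')/\|Vh'\|$ is maximal at $h$. Hence

$$\nabla\log N(h)=\frac{V^{\mathrm T}Vh}{\|Vh\|^2}.$$

Since also $G_{t_j}(h)\to Vh$, we obtain $\nabla\log\|G_{t_j}\|\to\nabla\log N$ almost everywhere. These gradients are uniformly bounded on compact subsets of $\mathbb R^n\setminus\{0\}$. By dominated convergence, $\log\|H\|-\log N$ has zero distributional gradient on this connected set, so it is constant. Now (7) gives

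$$\|H(h)\|\leqslant\|Vh\|\quad\text{for all }h\text{ and all limiting Jacobians }V. \tag{11}$$

Next let $V_0$ minimize $|\det V|$ among the limiting Jacobians. By (11), the compact set $\Omega=\{h:\|H(h)\|\leqslant1\}$ contains the ellipsoid $E=\{h:\|V_0h\|\leqslant1\}$.

As $t\downarrow0$, $G_t$ maps $\Omega$ injectively into a ball of radius $1+o(1)$. By (3), $|\det G_t'|\geqslant|\det V_0|-o(1)$ almost everywhere on $\Omega$. The change of variables formula gives $\operatorname{vol}\Omega\leqslant\operatorname{vol}E$. By continuity and homogeneity,

$$\|H(h)\|=\|V_0h\|\quad\text{for all }h.$$

Finally, (11) now says that $\|V_0V^{-1}\|\leqslant1$ for all limiting Jacobians $V$. Bi-Lipschitz maps preserve null sets, so $(G^{-1})'(y)=G'(G^{-1}(y))^{-1}$ for almost every $y$ near 0. By Proposition 2 and (3), $V_0G^{-1}$ has Lipschitz constant $1+o(1)$ on balls shrinking to 0. Rescaling gives

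$$\|V_0(h-h')\|\leqslant\|H(h)-H(h')\|.$$

Thus $J(y)=H(V_0^{-1}y)$ preserves norms and does not decrease distances, so

$$J(y)^{\mathrm T}J(y')\leqslant y^{\mathrm T}y'.$$

Taking $y'=-y$ gives $J(-y)=-J(y)$, by the equality case of the Cauchy-Schwarz inequality. Replacing $y'$ by $-y'$ then reverses the inequality. Hence $J$ preserves inner products and is linear. So $H$ is linear, and Proposition 1 completes the proof. □

## NUMERICAL EXAMPLE

The values below come from closed formulas; no computer experiment is reported.

**Example 1** Let $\mu>1$ and $0<\sigma\leqslant1$, and take

$$Z(x)=x,\qquad F(x_1,x_2)=(\mu x_1,\ \sigma(x_2-1))^{\mathrm T},\qquad x^\star=(0,1)^{\mathrm T}.$$

Here $I_0=\{1\}$, $V_{\{1\}}=\operatorname{diag}(1,\sigma)$ and $V_\emptyset=\operatorname{diag}(\mu,\sigma)$. Theorem 4 and the definition of $a_E$ give

$$a_E=\frac{\sigma^2}{\mu^2},\quad a^*=\frac1\mu\quad\text{for T1},\qquad a_E=\frac\sigma\mu,\quad a^*=\frac1{\sqrt\mu}\quad\text{for T3}.$$

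The threshold does not depend on $\sigma$, and $a^*/a_E$ is unbounded as $\sigma\downarrow0$. Table 1 lists some values.

**Table 1** The Euclidean limit $a_E$ and the threshold $a^*$ for Example 1.

| $\mu$ | $\sigma$ | $a_E$ (T1) | $a^*$ (T1) | $a_E$ (T3) | $a^*$ (T3) |
|---|---|---|---|---|---|
| 1.25 | $10^{-3}$ | $6.4\times10^{-7}$ | 0.8 | $8\times10^{-4}$ | 0.894 |
| 4 | $10^{-2}$ | $6.25\times10^{-6}$ | 0.25 | $2.5\times10^{-3}$ | 0.5 |
| 100 | 1 | $10^{-4}$ | 0.01 | $10^{-2}$ | 0.1 |

The failure at the threshold can be seen directly. Use T1 with $D_k=0$, let $t>0$, and consider the points

$$x=(-t,1)^{\mathrm T},\qquad y=(0,\ 1+\mu t/\sigma^2)^{\mathrm T}.$$

At $x$ we have $V^{\mathrm T}G=(-\mu^2t,0)^{\mathrm T}$, and the step to $y$ has residual $(0,\mu t)^{\mathrm T}$. At $y$ we have $V^{\mathrm T}G=(0,\mu t)^{\mathrm T}$, and the step back to $x$ has residual $(-t,0)^{\mathrm T}$. Both relative residuals equal $1/\mu$. So with $a=a^*$, Algorithm 1 can alternate between $x$ and $y$ forever, however small $t$ is.
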